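# On the Capacity and Learning Curves of μ-Perceptron Networks with Adjustable Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A μ-perceptron network is a tree of threshold units that reads each input once. We find, to first order, how many random labels such a network can store and how many examples are needed to learn it. Weights and thresholds are real, each unit reads only inputs or only other units, and the inputs are uniform on the cube or Gaussian. The depth $d\ge2$ is fixed, and the number $N$ of inputs tends to infinity before the number $K$ of units does. The largest capacity of an architecture is then asymptotic to
$$M=\left(2^{d-2}-\tfrac12\right)N\log_2\ln K .$$
At depth two a plain union of perceptrons attains it. When the architecture is given, the minimax expected error after $\lambda M$ examples tends to $\min(1/2,1/(2\lambda))$ for the hardest architecture. When it is unknown, the same law holds with $N\log_2K$ in place of $M$. No limit is placed on running time.

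## 1 Introduction

Nonoverlapping networks are among the simplest multilayer models, and both learning theory and statistical physics use them as a test case. Golea, Marchand and Hancock (1992) showed how to learn unions of μ-perceptrons with binary weights and arbitrary thresholds under the uniform distribution. They were guided by three expectations: that binary weights lose little capacity (Barkai and Kanter 1991), that a reasonable distribution makes these networks easier to learn, and that finding the connectivity is a serious part of the task. To judge these expectations one must know how much information a μ-perceptron network can hold about random inputs.

For one perceptron the answer is $2N$ labels (Cover 1965). For a tree of $K$ units, counting gives $O(N\log K)$ (Mitchison and Durbin 1989), and the class of all such trees has VC dimension of order $N\log N$ (Schmitt 1999). Finer results concern machines whose hidden thresholds are zero. For the tree committee machine, Monasson and Zecchina (1995) predicted $(16/\pi)N\sqrt{\ln K}$ by the replica method (see also Zavatone-Veth and Pehlevan 2021), and Stojnic (2023) proved upper bounds that are evaluated numerically for each width. We know of no earlier determination of even the order of growth when thresholds are adjustable.

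In this paper we obtain the order and the leading constant at every fixed depth, in the setting of the abstract. Our main results are as follows.

1. The largest capacity is $(1+o(1))M$ (theorem 1). The constant is $1/2,\,3/2,\,7/2,\dots$ at depths $2,3,4,\dots$. Since the committee machine has depth two, its capacity cannot grow like $\sqrt{\ln K}$.
2. At depth two, an OR of perceptrons is as good as any network, to first order (theorem 2). With fixed connectivity, binary weights give only $2^{N+o(N)}$ functions. For unions they therefore lose an unbounded factor in capacity.
3. For fixed $\epsilon<1/2$, reaching expected error $\epsilon$ on the hardest given architecture takes $(1+o(1))M/(2\epsilon)$ examples (theorem 3). With unknown connectivity it takes $(1+o(1))N\log_2K/(2\epsilon)$ (theorem 4).

The constant has a simple source. A unit that fires with probability about $1/K$ turns a relative perturbation $\theta$ of its children into one of size $\sqrt{\theta\ln K}$. Iterating this rule gives the precision at which the weights matter. The main difficulty is that finer adjustments still change many hidden values on a finite sample. We show that, even when tuned to the sample, they change only $O(N)$ outputs.

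The closest antecedent of our lower bound is the logarithmic gain in the capacity of one perceptron with a large negative margin (Montanari, Zhong and Zhou 2024). Other borrowed ideas are credited where they are used.

## 2 Definitions

We write $[E]$ for the indicator of $E$. A *perceptron* computes $[a\cdot z\ge t]$, with real weights $a$ and real threshold $t$. An *architecture* is a rooted tree whose leaves are the $N$ inputs and whose other nodes are *units*. The children of a *bottom* unit are all inputs, those of an *upper* unit are all units, and every unit is of one of these kinds. The *height* of a unit is the largest number of units on a path from it to a leaf.

An $(N,K,d)$-architecture $\mathcal A$ has at most $K$ units and a root of height at most $d$. The class $F_{\mathcal A}$ consists of the functions obtained by placing any perceptron at each unit.

Patterns are independent, and are either uniform on $\{-1,1\}^N$ or standard Gaussian. All four theorems hold in both cases. We use the following quantities.

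The *capacity* $\mathrm{cap}(F)$ is the largest $m$ such that, with probability at least $1/2$, some $f\in F$ fits $m$ random patterns carrying independent fair labels.

The *minimax error* $\mathrm{err}_m(F)$ is the probability of mislabeling a new pattern after seeing $m$ patterns labeled by a target $f$. It is maximized over $f\in F$ and then minimized over all randomized learners.

The *rarity* of a random bit $h$ is $\sigma(h)=\min(P(h=0),P(h=1))$.

Put $\beta=2^{d-2}-1/2$, so that $M=\beta N\log_2\ln K$. In the proofs $d\ge2$ and a small $\eta>0$ are fixed, $K$ is large in terms of them, and $N$ is large in terms of $K$. The theorems follow by letting $\eta\to0$. Positive constants $c,C$ depend only on $d$ and $\eta$. A term $o(1)$ vanishes when $N\to\infty$ and then $K\to\infty$. "With high probability" refers to $N\to\infty$.

We use three standard facts.

**(F1)** If $G,G'$ are jointly normal and standard, with correlation $\cos\psi$, then
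$$P(G\ge t>G')=\frac1{2\pi}\int_0^\psi e^{-t^2/(1+\cos u)}\,du .$$
For $t\ge0$, the quantity $e^{t^2/2}P(G\ge t)$ is decreasing and within constant factors of $1/(1+t)$.

**(F2)** Call a unit vector *$\xi$-flat* if its entries are at most $\xi$ in absolute value. Consider the probability that a fixed number of $\xi$-flat linear forms fall in given intervals. By the central limit theorem, its values under our two distributions differ by an amount that tends to 0 with $\xi$, uniformly in the forms and intervals.

**(F3)** Let $(h_i,h_i')$ be independent pairs of bits with $Eh_i=Eh_i'=p_i\in(0,1)$. Their correlations are $\rho_i=1-P(h_i\ne h_i')/(2p_i(1-p_i))$. For Boolean $g$, expansion in the product basis gives
$$P(g(h)\ne g(h'))=2\sum_S\hat g(S)^2\Big(1-\prod_{i\in S}\rho_i\Big).$$
This does not increase if each $\rho_i$ is replaced by a number in $[|\rho_i|,1]$.

## 3 Storing Patterns in Networks with Real Weights

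### 3.1 Perturbing Single Perceptrons

Let $L=4\ln K$. For each kind of unit we need two estimates. The first says how often a perturbation changes the output. The second says where: nearly all changes fall in one small set that does not depend on the perturbation.

**Lemma 1** *Let $z$ be a standard Gaussian vector and $\tau\in[-\infty,\infty]$ an independent threshold. Let $h=[w\cdot z\ge\tau]$ and $h'=[w'\cdot z\ge\tau]$, where $w,w'$ are unit vectors with $\|w-w'\|\le\phi$. If $\sigma(h)\ge e^{-L}$, then*
$$P(h\ne h')\le C\phi\sqrt L\,\sigma(h).$$
*If also $\phi\le1/(2L)$, the event $U=\{|w\cdot z-\tau|\le2\phi\sqrt L\}$ satisfies $P(U)\le C\phi L\sigma(h)$ and $P(h\ne h',\,U^c)\le e^{-L}$.*

**Proof:** Put $\sigma_t=P(G\ge|t|)$, so that $E\sigma_\tau\le\sigma(h)$. Treating $|t|\le3\sqrt L$ and $|t|>3\sqrt L$ separately, (F1) gives
$$e^{-u^2/2}\le C\sqrt L\,\sigma_t+e^{-4L}\qquad\text{for }|u-t|\le1/\sqrt L .$$
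Given $\tau=t$, (F1) bounds $P(h\ne h')$ by $\phi e^{-t^2/2}$, which proves the first claim. Integrating the normal density bounds $P(U)$. Outside $U$, a change requires $|(w-w')\cdot z|>2\phi\sqrt L$, which has probability at most $2e^{-2L}$. □

The next lemma combines the argument of Peres (2004), in the product-space form of Blais, O'Donnell and Wimmer (2010), with the influence bound for rare unate functions used by Kane (2014). For uniform bits see also Keller and Klein (2019).

**Lemma 2** *Let $g$ be a perceptron. Let $(h_i,h_i')$ be independent pairs of bits with $Eh_i=Eh_i'$ and $P(h_i\ne h_i')\le\theta\sigma(h_i)$, where $\theta\le1$. With $\sigma=\sigma(g(h))$,*
$$P(g(h)\ne g(h'))\le C\sigma\sqrt{\theta\ln(e/\sigma)} .$$

**Proof:** Discard constant bits. Each $\rho_i$ is at least $1-\theta$. By (F3) we may assume that $h'$ resamples each coordinate with probability $1/k$, where $k=\lfloor1/\theta\rfloor$.

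Draw independent copies $h^{+},h^{-}$ of $h$, and assign the coordinates independently and uniformly to $k$ groups. For $z\in\{\pm1\}^k$, let $\Phi(z)$ be the value of $g$ when group $j$ is taken from $h^{z_j}$. Flipping a random coordinate of a random $z$ reproduces the law of $(h,h')$. So the required probability is $1/k$ times the expected total influence of $\Phi$.

Since $\Phi$ is a perceptron in $z$, its total influence is $2E[\Phi(z)\sum_j\pm z_j]$ for suitable signs. The sum is centered and subgaussian, so this is at most $C\sigma(\Phi)\sqrt{k\ln(e/\sigma(\Phi))}$. Finally, $u\sqrt{\ln(e/u)}$ is increasing and concave on $[0,1]$, and $E\sigma(\Phi)\le\sigma$. □

The following lemma is the key to the upper bound. It is akin to the random restriction lemma of Chen, Santhanam and Srinivasan (2018). Here, however, the bits may be very biased, and the bound is relative to the rarity of the output.

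**Lemma 3** *Let $g$ be a perceptron. Let $(h_i,U_i)$ be independent pairs, each a bit and an event, with $P(U_i)\le\theta\sigma(h_i)$. Assume $e^{-L}\le\theta\le L^{-5}$ and $\sigma(g(h))\ge e^{-L}$. Then there is an event $U$, determined by the $h_i$ and $[U_i]$, with*
$$P(U)\le CL^2\sqrt\theta\;\sigma(g(h))$$
*and the following property. Whenever the triples $(h_i,U_i,h_i')$ are independent, $Eh_i'=Eh_i$, and $\delta=\sum_iP(h_i\ne h_i',\,U_i^c)\le1$, we have*
$$P(g(h)\ne g(h'),\,U^c)\le\delta+e^{-L}.$$

**Proof:** After discarding and complementing bits, we may write $g(h)=[\sum a_ih_i\ge t]$ with $a_i>0$ and $\sigma_i=\sigma(h_i)>0$. If $\sum\sigma_i\le1/\theta$, put $s=0$ and all $b_i=1$. Otherwise choose $s>0$, by continuity, so that
$$\sum_i\sigma_ib_i^2=1/\theta,\qquad b_i=\min(1,a_i/s).$$
Call $i$ *heavy* if $b_i=1$ and *light* otherwise. For heavy $i$, let $h_i^+=1$ and $h_i^-=0$ on $U_i$. In all other cases let $h_i^\pm=h_i$. Define
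$$Z^\pm=\sum_ia_ih_i^\pm\pm Ls,\qquad U=\{Z^-<t\le Z^+\}.$$

*Changes outside $U$.* Such a change requires that a heavy bit change outside its $U_i$, or that $|\sum_{\rm light}a_i(h_i'-h_i)|>Ls$. The first event has probability at most $\delta$. The light sum has independent centered terms bounded by $s$, and variance at most $s^2(\theta\sum\sigma_ib_i^2+\delta)\le2s^2$. Bernstein's inequality bounds the probability of the second event by $2\exp(-L^2/(4+2L/3))\le e^{-L}$.

*The size of $U$.* We trade the shift $Ls$ for a small change of measure. Independently for each $i$, raise $h_i^+$ from 0 to 1 on an event of probability $16L\theta b_i\sigma_i$. This is possible because $P(h_i^+=0)\ge(1-\theta)\sigma_i$. Call the result $\tilde h$.

The weighted sum gains at least $s\sum b_i[i\text{ is raised}]$. If $s>0$, the last sum has mean $16L$, so by Chernoff's bound it is at least $8L$ except with probability $e^{-2L}$. Hence
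$$P(Z^+\ge t)\le P(g(\tilde h)=1)+e^{-2L},$$
and this is trivially true for $s=0$ as well.

Now $E\tilde h_i=Eh_i+\epsilon_i\sigma_i$ with $0\le\epsilon_i\le17L\theta b_i$. With $\chi=17L\sqrt\theta$ we have $\epsilon_i\le\chi$ and $\sum\epsilon_i^2\sigma_i\le\chi^2$. The log-likelihood ratio of the laws of $\tilde h$ and $h$ is therefore a sum of independent terms of size at most $C\chi$. Under either law its mean and variance are $O(\chi^2)$. By Bernstein's inequality its absolute value is at most $CL\chi\le1$, except with probability $e^{-2L}$. So for every set $A$,
$$|P(\tilde h\in A)-P(h\in A)|\le CL\chi\,P(h\in A)+2e^{-2L}.$$
Take for $A$ the set where $g$ has its rarer value. Since $e^{-2L}\le\theta\sigma(g(h))$, we get
$$P(Z^+\ge t)\le P(g(h)=1)+CL^2\sqrt\theta\,\sigma(g(h)).$$
Lowering the bits $h_i^-$ gives the matching lower bound on $P(Z^-\ge t)$. The difference of these two probabilities is $P(U)$. □

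### 3.2 Approximating Networks on a Sample

Fix an $(N,K,d)$-architecture $\mathcal A$, and put $\alpha=\eta2^{-d}$.

**Lemma 4** *There are a class $\mathcal N$ of Boolean functions and a family $\mathcal B$ of events, each of probability at most $L^{-\alpha}$, with*
$$\ln|\mathcal N|\le(\beta+2\eta)N\ln L,\qquad\ln|\mathcal B|\le CN\ln L,$$
*such that every $f\in F_{\mathcal A}$ has an $f^0\in\mathcal N$ and a $B\in\mathcal B$ with $P(f\ne f^0,\,B^c)\le K^{-2}$.*

**Proof:** The construction has three steps.

*1. Standard form.* Fix a small $\xi=\xi(K)$. Call a bottom unit *standard* if it computes $[w\cdot x_T\ge\tau(x_H)]$, where:

- $H,T$ partition its inputs, and $|H|$ is bounded in terms of $K$;
- $\tau$ takes values in $\{\pm\infty\}\cup(e^{-L}\mathbb Z\cap[-L,L])$;
- $w$ is a unit vector, $\xi$-flat in the case of the cube, and is omitted if $\tau$ is always infinite.

Every bottom unit agrees with a standard one except with probability $Ce^{-L}$. For Gaussian inputs, take $H$ empty and round the threshold.

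On the cube we use the critical index argument of Servedio (2007). Sort the weights so that $|a_1|\ge|a_2|\ge\cdots$, padding with zeros. Let $R=\lceil e^{2L}\rceil$, and let $R'$ be large in terms of $R$ and $\xi$. If $|a_{j+1}|\le\xi\|a_{>j}\|$ for some $j\le R'$, take $H=\{1,\dots,j\}$ and round $\tau$, using (F2). Otherwise
$$\|a_{>R'}\|\le(1-\xi^2)^{(R'-R)/2}|a_R|/\xi\le e^{-L}|a_R| .$$
Dropping the terms after $R'$ then matters only if their sum exceeds $|a_R|$ in absolute value, or if the remaining sum is within $|a_R|$ of the threshold. These events have probability at most $e^{-2L}$ and $C/\sqrt R$, by Chebyshev's inequality and the Littlewood–Offord bound (Erdős 1945).

Make all bottom units standard, and from now on compute probabilities as if each $x_T$ were Gaussian. Given the $x_H$, each event below depends on boundedly many interval conditions on two flat forms per bottom unit. By (F2), its true probability differs by at most $e^{-L}$ if $\xi$ is small enough.

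*2. Removing very rare units.* Working upward, replace each unit of rarity below $e^{-L}$ by its likelier value. The resulting network $\tilde f$ satisfies $P(f\ne\tilde f)\le CKe^{-L}$.

Its *skeleton* consists of the sets $H$, the functions $\tau$, and the Boolean functions at the upper units. For fixed $K$ the number of skeletons is polynomial in $N$. The mean of each unit depends only on the skeleton, so lemmas 1–3 apply to any two networks that share it. Constant units never differ, and we give them $U=\emptyset$.

*3. Two roundings.* The admissible vectors $w$ of a unit contain a $\phi$-net of size at most $(3/\phi)^{|T|}$. Round $\tilde f$ to a network $f^1$ with $\phi_1=L^{-10\cdot2^d}$. Then round $f^1$ to a network $f^0$ with $\phi_0=L^{-\beta-\eta}$.

Compare $f^1$ with $f^0$. By lemmas 1 and 2, a unit of height at most $j$ differs with probability at most $\theta_j$ times its rarity, where $\theta_1=C\phi_0\sqrt L$ and $\theta_{j+1}=C\sqrt{\theta_jL}$. Solving the recursion,
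$$\theta_j\le C\,L^{\,1-(2^{d-2}+\eta)2^{1-j}},\qquad\text{so}\qquad\theta_{d-1}\le CL^{-4\alpha}.$$
At the root we need only an absolute bound, and lemma 2 gives $P(f^1\ne f^0)\le C\sqrt{\theta_{d-1}}\le CL^{-2\alpha}$.

Next apply lemma 1 to the bottom units of $f^1$, with radius $\phi_1$, and lemma 3 to its upper units. The relative sizes of the events $U$ obey $\theta_1'=C\phi_1L$ and $\theta'_{j+1}=CL^2\sqrt{\theta'_j}$. They stay in $[e^{-L},L^{-5}]$ for $j\le d$. At the root we obtain an event $U$, depending only on $f^1$, with
$$P(U)\le L^{-5},\qquad P(\tilde f\ne f^1,\,U^c)\le Ke^{-L}.$$

Let $B=U\cup\{f^1\ne f^0\}$, which is determined by $f^1$. Then $P(B)\le L^{-\alpha}$ and $P(f\ne f^0,\,B^c)\le CKe^{-L}\le K^{-2}$. Counting skeletons and net points bounds $|\mathcal N|$ and $|\mathcal B|$. □

To pass to a sample we use a large second sample, as in Komlós, Pach and Woeginger (1992).

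**Lemma 5** *Let $m\le N(\ln L)^2$. With high probability, every $f\in F_{\mathcal A}$ differs from its $f^0$ on at most $CN$ of $m$ random patterns.*

**Proof:** Let $\mathcal E$ be a class of events of probability at most $\epsilon$, with at most $e^V$ traces on any $rm$ points, where $r\ge16$ is an integer. Put $u=\max(2rm\epsilon,\,8V/\ln r)$. We claim that, except with probability $2e^{-V}$, no member contains more than $u$ of the patterns.

Draw $(r-1)m$ more patterns. A given member contains at most $u$ of them with probability at least $1/2$. If it contains more than $u$ original patterns, its trace then has some size $j>u$, and at least half of the trace is original. Under a random ordering of all $rm$ patterns, a fixed trace has this property with probability at most $2^jr^{-j/2}\le r^{-u/4}\le e^{-2V}$. A union bound proves the claim.

Apply the claim to $\mathcal B$, with $r=\lfloor L^{\alpha/2}\rfloor$ and $V=CN\ln L$. This gives $u\le CN$.

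Apply it also to the events $\{f\ne f^0\}\setminus B$, with $\epsilon=K^{-2}$ and $r=K$. A unit with $k$ parameters has at most $(eNK^2/k)^k$ traces on $NK^2$ points. There are at most $K$ units, with between $N$ and $N+2K$ parameters in all. By concavity, $F_{\mathcal A}$ has at most $e^{CN\ln K}$ traces. Allowing for the choice of $f^0$ and $B$, we may still take $V=CN\ln K$, and again $u\le CN$. □

### 3.3 Networks of Largest Capacity

We attain the bound in three steps:

1. Building a large family of rarely firing subnetworks, or *blocks*, that almost never fire together.
2. Showing that unions of blocks come close to almost every labeling.
3. Correcting the few remaining labels with spare inputs.

**Lemma 6** *For large $\ell$ there are a tree of height $d-1$, with at most $e^{d\ell}$ units of which $Q$ are bottom units, and a number $p\in[e^{-2\ell},e^{-\ell/3}]$, with the following property. If each bottom unit has $n$ Gaussian inputs and $n$ is large, the tree carries a family $\mathcal G$ of networks such that*
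$$\ln|\mathcal G|\ge(1-4\eta)\beta Qn\ln\ell,\qquad P(g=1)=p,\qquad P(g=g'=1)\le p\,e^{-\ell^c}$$
*for all distinct $g,g'\in\mathcal G$. Bottom units have threshold $\sqrt\ell$ and $n^{-1/3}$-flat weights. Upper weights are $\pm1$.*

**Proof:** Put $t=\sqrt\ell$ and $\phi=\ell^{-\beta+\eta}$. Let $W$ be a maximal $\phi$-separated set of $n^{-1/3}$-flat vectors. Flat vectors fill at least half of the sphere, and a cap of radius $\phi$ has measure at most $\phi^{n-1}/2$. So $|W|\ge\phi^{-(n-1)}$.

Choose greedily a code $\mathcal G\subseteq W^Q$ in which any two words differ in at least $\eta Q$ places. It has at least $|W|^{(1-\eta)Q}/2^Q$ words, which is enough. A word specifies the bottom weights.

If $d=2$, the block is one bottom unit. For two weight vectors at angle $\psi\ge\phi$, (F1) gives
$$P(G\ge t,\,G'\ge t)\le P\big(G\ge t/\cos(\psi/2)\big)\le p\,e^{-t^2\psi^2/8}\le p\,e^{-\ell^{2\eta}/8}.$$

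Let $d\ge3$. Define $\theta_1=\phi\sqrt\ell$ and $\theta_{j+1}=\sqrt{\theta_j\ell}$. These numbers increase to $\theta_{d-2}=\ell^{-1+\eta2^{3-d}}$. We construct units of each height $j\le d-2$ that fire with probability $q_j=e^{-(1/2+o(1))\ell}$, where $o(1)$ refers to $\ell\to\infty$. They will also have the following property, for constants $0<c_j\le1$. If two words differ on a fraction $u$ of the bottom units under such a unit, its two outputs $v,v'$ satisfy
$$P(v=1,\,v'=0)\ge c_j\theta_j\,u\,q_j .\tag{1}$$
For $j=1$ this follows by integrating over $[0,\phi]$ in (F1), since $t\phi=\theta_1\le1$.

A unit of height $j+1$ fires when at least $\nu$ of its $k$ children fire, where
$$\nu=\lfloor1/\theta_j\rfloor,\qquad k=\lfloor\nu(1-\theta_{j+1})(1-q_j)/q_j\rfloor .$$
Let $S$ be the number of firing children. For $i\ge\nu$ we have $P(S=i+1)\le(1-\theta_{j+1})P(S=i)$. Therefore
$$\theta_{j+1}q_{j+1}\le P(S=\nu)\le q_{j+1}.$$
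Stirling's formula gives $P(S=\nu)=\exp(-(1/2+o(1))\nu\theta_{j+1}^2)$, and $\nu\theta_{j+1}^2\sim\ell$. So $q_{j+1}$ has the stated size.

To prove (1), we may assume by (F3) that it is an equality for each child $i$, with fraction $u_i$. Negative correlations cause no difficulty, because they are at most $q_j/(1-q_j)$ in absolute value. Condition on $S=\nu$ and on the set $I$ of firing children, which is uniformly distributed. Now pass to the second word.

No child switches on, with probability at least $(1-\theta_jq_j/(1-q_j))^k\ge e^{-2}$. Independently, some child switches off, with probability at least $\frac12\sum_{i\in I}c_j\theta_ju_i$. The average of this over $I$ is at least $c_ju/4$. Thus (1) holds at height $j+1$, with $c_{j+1}=c_j/(4e^2)$.

Finally, put $q=q_{d-2}$, and let the block be the NOR of $\lceil\ell/q\rceil$ units of height $d-2$. Then $p=e^{-(1+o(1))\ell}$, and (1) gives
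$$P(g=g'=1)=\prod_i\big(1-q-P(v_i=1,v_i'=0)\big)\le p\exp(-c\eta\ell\theta_{d-2})\le p\,e^{-\ell^c}.$$
Every upper unit has at most $e^\ell$ children, which bounds the number of units. □

The next computation is familiar from group testing (Truong, Aldridge and Scarlett 2020).

**Lemma 7** *Put $m_0=\lfloor(1-5\eta)M\rfloor$. Some $(N,K,d)$-architecture carries a random network $f$, with an OR at the root, such that an independent copy $f'$ satisfies*
$$P(f\text{ and }f'\text{ agree on }m_0\text{ random patterns})\le2^{-(1-\zeta)m_0},\tag{2}$$
*where $\zeta=\exp(-(\ln K)^c)$.*

**Proof:** Take $\ell=(\ln K)/(d+3)$, and let $J$ be least with $\pi_0=(1-p)^J\le1/2$. Let $f$ be the OR of $J$ blocks on disjoint inputs, drawn independently and uniformly from $\mathcal G$, with $n=\lfloor N/(JQ)\rfloor$. Leftover inputs get weight zero. There are at most $K$ units, and $m_0\le J\log_2|\mathcal G|$.

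Write $\kappa=e^{-\ell^c}$. Suppose that $f,f'$ choose the same word in exactly $j$ blocks. For Gaussian inputs,
$$P(f=f'=0)\le(1-p)^j(1-2p+\kappa p)^{J-j}\le\pi_0^{\,1+(1-\kappa)(1-j/J)} .$$
We have $P(f=f')=1-2\pi_0+2P(f=f'=0)$ and $1-2\pi_0\le p$. With the constant in $\zeta$ small enough, it follows that
$$P(f=f')\le2^{-(1-j/J)+\zeta/2}.\tag{3}$$
There is room to spare in (3), so by (F2) it also holds on the cube.

The probability of sharing $j$ words is at most $\binom Jj|\mathcal G|^{-j}\le\binom Jj2^{-jm_0/J}$. Raise (3) to the power $m_0$ and sum over $j$. The result is at most $2^J2^{-(1-\zeta/2)m_0}$, which gives (2) for large $N$. □

**Lemma 8** *Assume (2). Suppose that certain networks, depending on the patterns, are called good, and that with high probability the good ones carry at least half of the law of $f$. Then with high probability some good network fits all but $2\sqrt\zeta\,m_0$ of $m_0$ random labels.*

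**Proof:** By Markov's inequality, with high probability the agreement probability given the patterns is at most $2^{-(1-2\zeta)m_0}$. By Cauchy–Schwarz, the good networks then realize at least a fraction $2^{-2\zeta m_0}/4$ of all labelings.

Let $X$ be the Hamming distance from a random labeling to this set. By the bounded differences inequality, a deviation $u$ from $EX$ in either given direction has probability at most $e^{-2u^2/m_0}$. The lower tail gives $EX\le\sqrt\zeta\,m_0$, and the upper tail finishes the proof. □

The corrections rest on an iteration from Candès and Tao (2005).

**Lemma 9** *Let $z^1,\dots,z^m$ be random patterns in dimension $n'$, and fix $\delta\in(0,1/2]$. Assume $1\le s\le m/2$ and $n'\ge C\delta^{-2}s\ln(em/s)$. With probability tending to 1 as $n'\to\infty$, every $y\in\mathbb R^m$ with at most $s$ nonzero entries has a vector $u$ with*
$$|u\cdot z^\mu-y_\mu|\le2\delta\|y\|/\sqrt s\qquad\text{for all }\mu .$$
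*In particular, for $\delta=1/8$, any set of at most $s$ of the patterns is exactly the set on which some perceptron fires.*

**Proof:** Let $\Gamma_{\mu\mu'}=z^\mu\cdot z^{\mu'}/n'$. With the stated probability, every principal submatrix of $\Gamma-I$ of order $2s$ has norm at most $\delta$ (Foucart and Rauhut 2013, theorem 9.2).

So the $s$ entries of $y-\Gamma y$ of largest absolute value form a vector $y'$ with $\|y'\|\le\delta\|y\|$. The other entries are at most $\delta\|y\|/\sqrt s$ in absolute value. Repeat with $y'$ and sum the geometric series. The vector $\Gamma(y+y'+\cdots)$ has the required form. For the last claim, let $y$ be an indicator and use the threshold $1/2$. □

**Theorem 1** *For fixed $d\ge2$, the maximum of $\mathrm{cap}(F_{\mathcal A})$ over all $(N,K,d)$-architectures is*
$$\left(2^{d-2}-\tfrac12+o(1)\right)N\log_2\ln K .$$

**Proof:** Let $m=\lceil(1+5\eta)M\rceil$. By lemmas 4 and 5, with high probability the number of realizable labelings is at most
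$$|\mathcal N|\sum_{i\le CN}\binom mi\le2^{(1+4\eta+o(1))M}.$$
This is a vanishing fraction of $2^m$, which proves the upper bound.

For the lower bound, apply lemma 7 with $\lfloor(1-\eta)N\rfloor$ inputs and $K-2$ units, so that $m_0\ge(1-7\eta)M$. By lemma 8, with every network good, some union $f$ errs on at most $s=\lceil2\sqrt\zeta\,m_0\rceil$ patterns. Note that $s\ln(em_0/s)=o(N)$.

Divide the remaining inputs equally between two new bottom units $b_+,b_-$ attached to the root. By lemma 9, they can fire exactly on the false negatives and the false positives of $f$, respectively. Then $(f\vee b_+)\wedge\neg b_-$ fits every label. The root computes it with threshold 1, weight $-(J+1)$ on $b_-$, and weight 1 on its other children. □

### 3.4 Unions of μ-Perceptrons

A union has no unit that can veto the others. Each perceptron must therefore remove its own false positives.

**Theorem 2** *Fix a partition of $N=Kn$ inputs into $K$ groups of size $n$. The class of unions of $K$ perceptrons, one on each group, has capacity $(1/2+o(1))N\log_2\ln K$.*

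**Proof:** The upper bound is theorem 1 with $d=2$.

For the lower bound, use $J=\lfloor(1-\eta)K\rfloor$ perceptrons as blocks and keep the others spare. In each block reserve $\lceil\eta n\rceil$ inputs. Choose $t$ so that $p=P(G\ge t)$ satisfies $(1-p)^J=1/2$, and put $\ell=t^2\sim2\ln K$. The proof of lemma 7 gives (2) for $m=\lfloor(1-7\eta)M\rfloor$ patterns.

Let $G_{k\mu}$ be the weighted sum of block $k$ on pattern $\mu$. Put $\gamma=\ell^{-3}$ and
$$Y_{k\mu}=\big(1+(G_{k\mu}-t)^2\big)\,[G_{k\mu}\ge t].$$
Call a network good if:

- each block fires on at most $2pm$ patterns;
- at most $C\gamma tm$ pairs $(k,\mu)$ have $t\le G_{k\mu}<t+2\gamma$;
- $\sum_\mu(\sum_kY_{k\mu})^2\le Cm$.

We have $Jp\le1$, $P(t\le G_{k\mu}<t+2\gamma)\le C\gamma tp$ and $EY_{k\mu}^2\le Cp$. On the cube these bounds follow from (F2) and subgaussian tails. By Chebyshev's inequality each network is good with high probability, uniformly over the networks. Lemma 8 gives a good network whose set $\Delta$ of errors has size at most $2\sqrt\zeta\,m$.

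By Cauchy–Schwarz, $\sum_k\sum_{\mu\in\Delta}Y_{k\mu}\le C\zeta^{1/4}m$. Put $s=\lceil\zeta^{1/8}m/K\rceil$, and switch off every block with $\sum_{\mu\in\Delta}Y_{k\mu}>s$. At most $C\zeta^{1/8}K$ blocks are switched off.

For each remaining block, let $y_\mu=-\max(G_{k\mu}-t,0)$ on negative patterns and $y_\mu=0$ on positive ones. This vector is supported in $\Delta$, has at most $s$ nonzero entries, and has norm at most $\sqrt s$. Since $m/K\le n\ln\ell$, $\ln(em/s)\le C\ell$, and $\zeta$ is smaller than every power of $1/\ell$, lemma 9 applies to the reserved inputs with $\delta=\gamma/4$. So we can add $y_\mu$ to every weighted sum, with error at most $\gamma/2$.

Do so, and raise the threshold to $t+\gamma$. The block now rejects all negative patterns, and still accepts every positive one with $G_{k\mu}\ge t+2\gamma$. The number of positive patterns left uncovered is at most
$$2\sqrt\zeta\,m+C\zeta^{1/8}Kpm+C\gamma tm\le m/\ell^2 .$$
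Share them equally among the spare perceptrons. Each receives at most $s'=\lceil m/(\eta K\ell^2)\rceil$ of them, and $s'\ln(em/s')=o(n)$. By lemma 9 it can fire on exactly those patterns. □

## 4 Learning Networks with Real Weights

### 4.1 Learning with Known Connectivity

The same approximations and the same random networks determine the learning curve. The upper bound uses randomized prediction with expert advice (Cesa-Bianchi et al. 1997). The lower bound follows the information-theoretic approach of Haussler, Kearns and Schapire (1994).

**Lemma 10** *Let $\mathcal N$ be finite and $0<\gamma\le1/2$. Suppose that each $f\in F$ differs from some member of $\mathcal N$ with probability at most $\gamma$. Then*
$$\mathrm{err}_m(F)\le\frac{\log_2|\mathcal N|}{2m}+\gamma\log_2\frac2\gamma .$$

**Proof:** Let each member of $\mathcal N$ assign probability $1-\gamma$ to its own label. Process the examples in order, using the Bayes mixture with a uniform prior. Comparison with the member near the target bounds the expected total logarithmic loss, in bits, by
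$$\log_2|\mathcal N|+m\gamma\log_2(1/\gamma)+2m\gamma .$$
When the mixture gives probability $r$ to the label 1, predict 1 with probability $\min(1,-\frac12\log_2(1-r))$. Since $r(1-r)\le1/4$, the probability of a mistake is at most half the loss, whichever label occurs. The learner uses the predictor of a uniformly random round. □

**Lemma 11** *Let $f$ satisfy (2) for some $m_0\ge N$ and $\zeta=o(1)$. Let $b$ be a fixed Boolean function of other inputs, with $mP(b=1)\le(1-2\eta)m_0$. Given $m$ examples of $b\wedge f$, every learner has expected error at least $P(b=1)/2-o(1)$.*

**Proof:** Let $H_j$ be the entropy, in bits, of the $j$-th label of $f$, given its pattern and the previous examples. By exchangeability $1\ge H_1\ge H_2\ge\cdots$. Entropy is at least minus the logarithm of the collision probability. So (2) and Jensen's inequality give $\sum_{j\le m_0}H_j\ge(1-\zeta)m_0$.

For $m_1=\lfloor(1-\eta)m_0\rfloor$ it follows that $H_{m_1+1}\ge1-\zeta/\eta$. By Pinsker's inequality, any prediction of $f$ from $m_1$ examples has error at least $1/2-\sqrt{\zeta/\eta}$. Examples with $b=0$ say nothing about $f$, and with high probability at most $m_1$ examples have $b=1$. □

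**Theorem 3** *Fix $d\ge2$ and $\lambda>0$, and let $m=\lfloor\lambda M\rfloor$. Over all $(N,K,d)$-architectures,*
$$\max_{\mathcal A}\ \mathrm{err}_m(F_{\mathcal A})=\min\Big(\frac12,\frac1{2\lambda}\Big)+o(1).$$
*Moreover, for any such architecture and any target, with high probability every member of $F_{\mathcal A}$ consistent with the examples has error at most $1-2^{-1/\lambda}+o(1)$.*

**Proof:** The upper bound $1/(2\lambda)$ follows from lemmas 4 and 10, with $\gamma=2L^{-\alpha}$. A coin toss achieves $1/2$.

For the lower bound, use the architecture and the random union $f$ from the proof of theorem 1. Let one extra bottom unit $b$ have equal weights. Choose its threshold so that $P(b=1)$ approaches $\min(1,(1-2\eta)m_0/m)$ from below. The root can compute $b\wedge f$, with weight $J$ on $b$ and threshold $J+1$. Now apply lemma 11.

For the last claim, let $g$ be consistent. By lemma 5, $g^0$ errs on at most $u=\lceil CN\rceil=o(m)$ examples. A fixed function of error at least $\epsilon$ does so with probability at most $\binom mu(1-\epsilon)^{m-u}$. A union bound over $\mathcal N$ excludes this whenever $-\lambda\log_2(1-\epsilon)\ge1+5\eta$. Finally, $P(g\ne g^0)=o(1)$. □

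### 4.2 Learning with Unknown Connectivity

Let $F^*$ be the union of the classes $F_{\mathcal A}$ over all $(N,K,d)$-architectures. We use a special case of theorem 2.1 of Li and Shao (2002). If $G_i$ are jointly normal and standard, with correlations $r_{ij}\in[0,r]$, then
$$P(\text{all }G_i<t)\le\prod_iP(G_i<t)+\tfrac14\,e^{-t^2/(1+r)}\sum_{i<j}r_{ij}.\tag{4}$$

**Theorem 4** *Fix $d\ge2$ and $\lambda>0$, and let $m=\lfloor\lambda N\log_2K\rfloor$. Then*
$$\mathrm{err}_m(F^*)=\min\Big(\frac12,\frac1{2\lambda}\Big)+o(1).$$
*For $\lambda<1$, the minimax error is $1/2-o(1)$ already for unions of at most $K$ μ-perceptrons with binary weights and unknown connectivity.*

**Proof:** There are at most $K^{N+K+1}$ architectures. The union of their classes $\mathcal N$ has size at most $2^{(1+o(1))N\log_2K}$, so lemma 10 gives the upper bound.

For the lower bound, let $J=K-2$ and $n=\lfloor(1-\eta)N/J\rfloor$. Partition $Jn$ fixed inputs uniformly at random into $J$ groups of size $n$. Let $f$ be the OR of the units $[\sum x_i\ge t\sqrt n]$, one for each group. Choose $t$ so that $P(G<t)^J=1/2$, whence $t^2\sim2\ln K$.

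Call a group of $f'$ *matched* if it shares at least $(1-\eta)n$ inputs with a group of $f$. Suppose that $j$ groups are matched. Apply (F2) and (4) to the units of $f$ and the unmatched units of $f'$. Their correlations are at most $1-\eta$ and sum to at most $J$. Hence
$$P(f=f'=0)\le\tfrac12\,2^{-(1-j/J)}+K^{-\eta/3}.$$
This gives (3), with $\zeta=K^{-\eta/4}$.

Any $a$ specified inputs fall in specified groups with probability at most $(e/J)^a$. So the probability of $j$ matched groups is at most
$$(2J)^J\,2^{nj}(e/J)^{(1-\eta)nj}\le(2J)^JK^{-(1-2\eta)nj}.$$
Summing over $j$ as in lemma 7 proves (2) for $m_0=\lfloor(1-2\eta)Jn\log_2K\rfloor$. Place $b$ on the remaining inputs and apply lemma 11 as in theorem 3. For $\lambda<1$ and small $\eta$ we may take $b\equiv1$, and the target is then a union of binary perceptrons. □

## 5 Conclusion and Open Problems

For wide μ-perceptron networks of fixed depth on uniform or Gaussian inputs, the single number $M$ gives both the largest capacity and the scale of the worst learning curve. The networks that attain it are built from rarely firing units, and only their bottom weights need to vary. Learning the connectivity costs $\log_2K$ bits per input, against $\beta\log_2\ln K$ for all the weights. In this sense the connectivity accounts for almost all of the information to be learned.

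Our storage procedures and learners search exponentially large families, and we do not know whether polynomial time suffices to reach the same limits. It also remains to treat depths that grow with $K$, bottom units with few inputs, and units that read both inputs and other units.

## References

[1] Barkai E. & Kanter I. (1991) "Storage Capacity of a Multilayer Neural Network with Binary Weights", *Europhys. Lett.*, Vol. 14, 107–112.

[2] Blais E., O'Donnell R., and Wimmer K. (2010) "Polynomial Regression under Arbitrary Product Distributions", *Machine Learning*, Vol. 80, 273–294.

[3] Candès E. & Tao T. (2005) "Decoding by Linear Programming", *IEEE Trans. Inform. Theory*, Vol. 51, 4203–4215.

[4] Cesa-Bianchi N., Freund Y., Haussler D., Helmbold D., Schapire R., and Warmuth M. (1997) "How to Use Expert Advice", *J. ACM*, Vol. 44, 427–485.

[5] Chen R., Santhanam R., and Srinivasan S. (2018) "Average-Case Lower Bounds and Satisfiability Algorithms for Small Threshold Circuits", *Theory of Computing*, Vol. 14.

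[6] Cover T. (1965) "Geometrical and Statistical Properties of Systems of Linear Inequalities with Applications in Pattern Recognition", *IEEE Trans. Electron. Comput.*, Vol. 14, 326–334.

[7] Erdős P. (1945) "On a Lemma of Littlewood and Offord", *Bull. Amer. Math. Soc.*, Vol. 51, 898–902.

[8] Foucart S. & Rauhut H. (2013) *A Mathematical Introduction to Compressive Sensing*, Birkhäuser.

[9] Golea M., Marchand M., and Hancock T. (1992) "On Learning μ-Perceptron Networks with Binary Weights", in *Advances in Neural Information Processing Systems 5*, 591–598.

[10] Haussler D., Kearns M., and Schapire R. (1994) "Bounds on the Sample Complexity of Bayesian Learning Using Information Theory and the VC Dimension", *Machine Learning*, Vol. 14, 83–113.

[11] Kane D. (2014) "The Average Sensitivity of an Intersection of Half Spaces", in *Proc. of the 46th ACM Symposium on Theory of Computing*.

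[12] Keller N. & Klein O. (2019) "Biased Halfspaces, Noise Sensitivity, and Local Chernoff Inequalities", *Discrete Analysis*.

[13] Komlós J., Pach J., and Woeginger G. (1992) "Almost Tight Bounds for ε-Nets", *Discrete Comput. Geom.*, Vol. 7, 163–173.

[14] Li W. & Shao Q.-M. (2002) "A Normal Comparison Inequality and Its Applications", *Probab. Theory Related Fields*, Vol. 122, 494–508.

[15] Mitchison G. & Durbin R. (1989) "Bounds on the Learning Capacity of Some Multi-Layer Networks", *Biol. Cybern.*, Vol. 60, 345.

[16] Monasson R. & Zecchina R. (1995) "Weight Space Structure and Internal Representations: A Direct Approach to Learning and Generalization in Multilayer Neural Networks", *Phys. Rev. Lett.*, Vol. 75, 2432.

[17] Montanari A., Zhong Y., and Zhou K. (2024) "Tractability from Overparametrization: The Example of the Negative Perceptron", *Probab. Theory Related Fields*, Vol. 188.

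[18] Peres Y. (2004) "Noise Stability of Weighted Majority", arXiv:math/0412377.

[19] Schmitt M. (1999) "On the Sample Complexity for Nonoverlapping Neural Networks", *Machine Learning*, Vol. 37, 131–141.

[20] Servedio R. (2007) "Every Linear Threshold Function Has a Low-Weight Approximator", *Comput. Complexity*, Vol. 16, 180–209.

[21] Stojnic M. (2023) "Lifted RDT Based Capacity Analysis of the 1-Hidden Layer Treelike Sign Perceptrons Neural Networks", arXiv:2312.08257.

[22] Truong L., Aldridge M., and Scarlett J. (2020) "On the All-or-Nothing Behavior of Bernoulli Group Testing", *IEEE J. Sel. Areas Inform. Theory*, Vol. 1.

[23] Zavatone-Veth J. & Pehlevan C. (2021) "Activation Function Dependence of the Storage Capacity of Treelike Neural Networks", arXiv:2007.11136.
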